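# Minimum Probability of Error by Means of Quantum Decision Problems with Zero Conditional Entropy

Claude

*Autonomous unpublished manuscript*

*For a quantum decision problem with two hypotheses, given by a circuit, another one is constructed whose conditional entropy and minimum probability of error are exactly zero. Any sufficiently accurate test for the new problem, run forwards and backwards, attains the minimum probability of error of the given problem up to $\varepsilon$, at a cost polynomial in the circuit size and $1/\varepsilon$.*

The bounds of Fano, Baladová [1] and Kovalevskij [2] compare the average conditional entropy $H$ of a decision problem with its minimum probability of error $f$. They estimate how small the error can be made, but do not say how to carry out a decision which makes it so small. The simplest case is $H=f=0$, where the observation determines the hypothesis and no probabilities need to be weighed. We ask whether the ability to decide in this one case suffices to decide optimally in all the others.

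For classical black-box constructions the answer is no, as we recall at the end. We prove that for quantum constructions it is yes, up to any inverse polynomial excess of error. The given problem may have two hypotheses and a quantum observation, or any number of hypotheses and a classical observation. Two further results follow. Attaining Uhlmann's optimal overlap for an arbitrary pair of states, with the same accuracy, reduces to the case of fidelity exactly one. Also, for adversaries with quantum advice, the minimal assumption for quantum bit commitment already yields perfectly binding commitments, and perfectly hiding ones.

We begin with the notation.

(1) Let $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_2$ be the operator (or vector), trace and Hilbert–Schmidt norms. For a matrix $X$ let $|X\rangle\!\rangle=\sum X_{ab}|a\rangle|b\rangle$ and $\operatorname{Re}X=(X+X^*)/2$.

(2) Let circuits consist of the gates Hadamard, CNOT and $\operatorname{diag}(1,e^{i\pi/4})$, with work qubits allowed. The inverse, the complex conjugate and the controlled version of a circuit then have *exact* circuits of proportional size, as do classical reversible circuits [3]. Oracle gates for a Boolean function may be admitted without any change below.

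(3) Let a *decision problem* $P$ be a circuit preparing a unit vector $|0\rangle|X_0\rangle\!\rangle+|1\rangle|X_1\rangle\!\rangle$, where $X_0,X_1$ are matrices of order $2^n$. The first qubit is the hypothesis. The row register is observed and everything else is hidden. We put
$$\rho_x=X_xX_x^*,\qquad S=\rho_0+\rho_1,\qquad \Delta=\rho_0-\rho_1=\Delta_+-\Delta_-,\qquad \Theta=\operatorname{sign}\Delta ,$$
where $\Delta_\pm$ are the positive and negative parts and $\operatorname{sign}0=1$. The prior probabilities are $\operatorname{tr}\rho_x$.

(4) Let $f(P)=(1-\|\Delta\|_1)/2$. This is the minimum probability of error [4], since a measurement $(E_0,E_1)$ errs with probability
$$f(P)+\operatorname{tr}E_1\Delta_++\operatorname{tr}E_0\Delta_- .$$
Let $H(P)=\operatorname{tr}S\log S-\sum_x\operatorname{tr}\rho_x\log\rho_x$. We call $P$ *error-free* if $\rho_0\rho_1=0$; then $H(P)=f(P)=0$.

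(5) Let a *test* be a circuit $D$, acting on the observation and on a private register, followed by the measurement of one qubit. The private register starts in a state $|a\rangle$, which may be arbitrary ("quantum advice"). Let $R_D=D^*ZD$, where $Z=\operatorname{diag}(1,-1)$ acts on the measured qubit.

Sahai and Vadhan [5] and Watrous [6] proved the polarization lemma. Under a promise that $f$ lies below one threshold or above another, it produces a problem whose minimum error is exponentially near $0$ or $1/2$ respectively. Their restriction on the thresholds was relaxed by Hu and Liu [7], and the quantum case with any inverse polynomial gap is treated in [8]. These results concern the *value* of $f$, and they leave a residual error.

Bostanci et al. [9, Section 6.4] asked for a polarization lemma for *operations*, reducing Uhlmann transformations to those between states of fidelity very near one. Corollary 2 gives such a reduction, to fidelity exactly one, when the task is to attain the optimal overlap.

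Quantum commitments are equivalent to EFI pairs, that is, efficiently preparable states which are statistically far apart but computationally indistinguishable [10], [11]. Their security can be amplified [12], and the roles of hiding and binding can be exchanged [13]. Perfect security was known from structured assumptions such as one-way permutations [14]. To our knowledge it has not been derived from EFI pairs.

Our construction rests on von Neumann's description of the orthogonal complement of the graph of an operator [15]. We make a suitable graph preparable by means of the CountSketch matrices [16], and we finish by oblivious amplitude amplification [17]. We make no attempt to optimize the polynomials.

(6) For $0<\varepsilon<1$ let $p$ be the least power of two with $p\ge300/\varepsilon$, and $m$ the least power of two with $m\ge n+8\log_2p$. Let
$$q=p^4,\quad K=mp,\quad N=8qK,\quad r=m+1,\quad c=\sin\frac{\pi}{2r},\quad \delta=K^{-8}(qN)^{-2}.$$

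(7) Let $\Omega$ be the set of pairs $\omega=(M,\varphi)$, where $M$ is a binary $2m\times n$ matrix and $\varphi$ is a multilinear polynomial of degree at most two on $\mathbb F_2^n$. For $0\le j<m$ let $d=4^j$, let $M_j$ consist of the first $2j$ rows of $M$, and define the real $d\times2^n$ matrix
$$W_\omega=\sum_a(-1)^{\varphi(a)}|M_ja\rangle\langle a| .$$
Expectations over finite sets refer to the uniform distribution.

**Lemma 1.** *The map $v\mapsto|\Omega|^{-1/2}\sum_\omega|\omega\rangle\otimes W_\omega v$ is an isometry with an exact circuit of polynomial size. For $W=W_\omega$ and all matrices $C,C'$ of suitable sizes,*
$$\mathbb E\,W^*W=I,\qquad \mathbb E\|C(W^*W-I)C'\|_2^2\le\frac2d\|C\|_2^2\|C'\|_2^2,\qquad \mathbb E(\operatorname{tr}WSW^*)^2\le3 .$$

Proof. Prepare $M$ and the constant and quadratic coefficients of $\varphi$ in uniform superposition. Compute $M_ja$, apply the sign given by these coefficients, and apply Hadamard gates to $|a\rangle$. That register now holds the linear coefficients of $\varphi$, and the required map results.

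The values of $\varphi$ at up to four distinct points are independent and uniform, because a product of two affine functions can be made $1$ at one point and $0$ at three others. The matrix $W^*W-I$ is symmetric with zero diagonal. Its entries above the diagonal are therefore uncorrelated, with mean $0$ and variance $1/d$. For any vectors $z_{ab}$ this gives
$$\mathbb E\Big\|\sum_{a,b}(W^*W-I)_{ab}z_{ab}\Big\|^2=\frac1d\sum_{a<b}\|z_{ab}+z_{ba}\|^2\le\frac2d\sum_{a,b}\|z_{ab}\|^2 .$$
Take $z_{ab}=C|a\rangle\langle b|C'$ and then $z_{ab}=S_{ba}$, q.e.d.

(8) Let a *label* be $\alpha=(j,k,\omega,\omega')$ with $0\le j<m$, $K\le k<2K$ and $\omega,\omega'\in\Omega$. We write $s=k2^{-j}$, so that $s\sqrt d=k$, and
$$W=W_\omega,\qquad W'=W_{\omega'},\qquad \hat W=\operatorname{diag}(W,W',W').$$
Let
$$A=\begin{pmatrix}0&X_0&X_1\\X_0^*&0&0\\X_1^*&0&0\end{pmatrix},\qquad A_\alpha=\hat WA\hat W^*,\qquad J=\operatorname{diag}(0,I,-I),$$
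$$L_s=\frac As-qJ,\qquad L_\alpha=\frac{A_\alpha}s-qJ,\qquad G_{0,\alpha}=\begin{pmatrix}I\\L_\alpha\end{pmatrix},\qquad G_{1,\alpha}=\begin{pmatrix}-L_\alpha\\I\end{pmatrix}.$$
The identity blocks have the order required by the context. Since $L_\alpha$ is Hermitian,
$$G_{0,\alpha}^*G_{1,\alpha}=0,\qquad G_{0,\alpha}G_{0,\alpha}^*+G_{1,\alpha}G_{1,\alpha}^*=I_2\otimes(I+L_\alpha^2).\tag{$*$}$$

**Lemma 2.** *In time polynomial in the size of $P$ and in $1/\varepsilon$ one can construct an error-free problem $P'$ with equal priors, whose observed state under hypothesis $b$ is*
$$\sigma_b=\Big(N^{-2}\,\mathbb E_\alpha\,|\alpha\rangle\langle\alpha|\otimes s^2G_{b,\alpha}G_{b,\alpha}^*\Big)\oplus\tau_b,\qquad \tau_b\ge0,\quad\tau_0\tau_1=0 .$$

Proof. Fix $b,j,k$. The vector
$$|\Omega|^{-1}\sum_{\omega,\omega'}|\omega,\omega'\rangle\,|sG_{b,\alpha}\rangle\!\rangle$$
is a signed sum of the following unit vectors, each with an exact circuit.

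- The first block row of $A_\alpha$ gives one vector. Run $P$, use the hypothesis as the block index of the column, and apply the isometry of Lemma 1 to both registers. This works because $|WX_xW'^*\rangle\!\rangle=(W\otimes W')|X_x\rangle\!\rangle$.
- The first block column gives one vector. Do the same with the complex conjugate of $P$, and then exchange rows with columns.
- Each of the three blocks of $sI$ gives $k$ copies of a maximally entangled unit vector, and each of the two blocks of $qsJ$ gives $qk$ copies. Here $\omega,\omega'$ are in uniform superposition.

There are $2+3k+2qk\le N$ terms. Complete them to $N$ terms by dummy terms which set a failure qubit. Prepare a uniform superposition of $N$ indices, prepare the indexed term with its sign, and apply Hadamard gates to the index. Set a flag unless both the index and the failure qubit are zero. The unflagged component is exactly $1/N$ times the displayed vector.

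Carry this out for $b,j,k$ in uniform superposition. Let the observation consist of the label, the row register, the flag, and a qubit into which $b$ is copied when the flag is set. Keep hidden copies of the label and the flag. The observed state then has the stated form, $\tau_b$ being the flagged part. The flagged parts are orthogonal because they contain $b$, and the unflagged parts are orthogonal by $(*)$, q.e.d.

(9) Let $R$ equal $+1$ on the support of $\sigma_0$ and $-1$ on its orthogonal complement. Let $\Psi_+$ be the vector prepared by $P'$, and let $\Psi_-=R\Psi_+$. Thus $\Psi_-$ is also obtained from $\Psi_+$ by applying $Z$ to the hypothesis. The hidden parts of $\Psi_+$ and $\Psi_-$ are in exactly the same state.

On the unflagged block with label $\alpha$ we have $R=2G_{0,\alpha}(I+L_\alpha^2)^{-1}G_{0,\alpha}^*-I$. Compressing the factor $\mathbb C^2$ to $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, we obtain on this block
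$$\langle+|R|+\rangle=2L_\alpha(I+L_\alpha^2)^{-1}=2\operatorname{Re}(L_\alpha+i)^{-1}.$$

(10) Let $V$ be the following isometry, defined on the observation of $P$. By Lemma 1 it sends $y$ to the uniform superposition over $\alpha$ of the unflagged vectors $|\alpha\rangle|+\rangle(Wy,0,0)$ in the observed register of $P'$. In a workspace it keeps a copy of $\alpha$, and a uniform superposition of $K$ further values which serves as a coin.

Let $\zeta=\pm1$ be a function of $k$ and the coin whose mean $w_k$, for each $k$, satisfies
$$|w_k-\gamma K/k|\le2/K,\qquad\text{where }\gamma=2mc/\pi\le1 .$$
Let $R'=R\otimes\zeta$ and $B=V^*R'V$. Let $\Lambda$ be the channel which applies $V$ and discards the workspace. Both $V$ and the reflection $2VV^*-I$ have circuits of polynomial size, depending only on $n$ and $\varepsilon$.

**Lemma 3.** $\ \|(B\mp c)\Delta_\pm^{1/2}\|_2\le16/K$.

Proof. (I) We first remove the matrices $W$. Fix $j,k$. We have
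$$s(L_\alpha\hat W-\hat WL_s)=\hat WA(\hat W^*\hat W-I).$$
On a vector $v=(y,v_0,v_1)$ the right side has the components
$$W\sum_xX_x(W'^*W'-I)v_x,\qquad W'X_x^*(W^*W-I)y\quad(x=0,1).$$
Since $W$ and $W'$ are independent, the leftmost factors do not change the mean square norms. Lemma 1 and $\sum_x\|X_x\|_2^2=1$ therefore give
$$\mathbb E\|(L_\alpha\hat W-\hat WL_s)v\|^2\le\frac{2\|v\|^2}{ds^2}\le\frac{2\|v\|^2}{K^2}.$$
Moreover,
$$(L_\alpha+i)^{-1}\hat W-\hat W(L_s+i)^{-1}=(L_\alpha+i)^{-1}(\hat WL_s-L_\alpha\hat W)(L_s+i)^{-1},$$
and both resolvents are contractions. Multiply by $\hat W^*$ and average. By $\mathbb E\hat W^*\hat W=I$ and the Schwarz inequality,
$$\|\mathbb E\,\hat W^*(L_\alpha+i)^{-1}\hat W-(L_s+i)^{-1}\|\le\sqrt2/K .$$
Let $F_s$ be the upper left block of $(L_s+i)^{-1}$. From (9) and (10) we conclude that
$$\|B-\mathbb E_{j,k}\,2w_k\operatorname{Re}F_s\|\le3/K .$$

(II) Put $\kappa=q+1/q$. By Schur's formula,
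$$F_s=\Big(i+\frac{\rho_0}{s^2(q-i)}-\frac{\rho_1}{s^2(q+i)}\Big)^{-1}=\Big(i+\frac{\Delta+iS/q}{\kappa s^2}\Big)^{-1}.$$
The function $z\mapsto(i+(\Delta+zS)/(\kappa s^2))^{-1}$ is analytic and of norm at most $1$ for $\operatorname{Im}z\ge0$. Let $t$ have the Cauchy distribution with centre $0$ and scale $1/q$, and put $\Delta_t=\Delta+tS$. Poisson's formula gives
$$2\operatorname{Re}F_s=\mathbb E_t\,g\Big(\frac{\Delta_t}{\kappa s^2}\Big),\qquad g(y)=\frac{2y}{1+y^2}.$$

The intervals $[k2^{-j},(k+1)2^{-j}]$ tile $[s_0,s_1]$, where $s_0=2^{1-m}K$ and $s_1=2K$. For real $\lambda$ put
$$\xi(\lambda)=\frac2\pi\int_{s_0}^{s_1}g\Big(\frac\lambda{\kappa s^2}\Big)\frac{ds}s=\frac2\pi\Big(\arctan\frac\lambda{\kappa s_0^2}-\arctan\frac\lambda{\kappa s_1^2}\Big).$$
The function $g(\lambda/(\kappa s^2))$ and its derivative with respect to $\ln s$ are bounded by $1$. Its integral against $ds/s$ over one interval thus differs from $1/k$ times its value at the left end by at most $1/K^2$. Also $|w_k/K-\gamma/k|\le2/K^2$. Summing the $mK$ terms and dividing by $m$, we get
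$$|\mathbb E_{j,k}\,w_k\,g(\lambda/(\kappa s^2))-c\,\xi(\lambda)|\le3/K .$$
Together with (I), this shows that the Hermitian contraction $\Xi=\mathbb E_t\,\xi(\Delta_t)$ satisfies $\|B-c\,\Xi\|\le6/K$.

(III) From $\arctan y\le y$ for $y\ge 0$ we have
$$\lambda\xi(\lambda)\ge|\lambda|-\kappa s_0^2-\lambda^2/(\kappa s_1^2).$$
By (6), $2^n\kappa s_0^2\le2^{n+3}p^6m^24^{-m}\le8p^{-2}$. If $|t|\le p^{-2}$, then $\|\Delta_t\|_2^2/(\kappa s_1^2)\le p^{-2}$, and hence
$$\operatorname{tr}\xi(\Delta_t)\Delta\ge\operatorname{tr}\xi(\Delta_t)\Delta_t-|t|\ge\|\Delta\|_1-11p^{-2}.$$
The remaining values of $t$ have probability at most $p^{-2}$, and for them the loss is at most $2$. So $\operatorname{tr}\Xi\Delta\ge\|\Delta\|_1-13p^{-2}$, and
$$\sum_\pm\|(\Xi\mp1)\Delta_\pm^{1/2}\|_2^2\le2(\|\Delta\|_1-\operatorname{tr}\Xi\Delta)\le26p^{-2}.$$
Finally $6/K+c\sqrt{26}/p\le16/K$, because $c\le\pi/(2m)$, q.e.d.

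The next lemma shows that a test which seldom fails on $P'$ also seldom fails on the states that we shall submit to it.

**Lemma 4.** *Let $0\le Y\le I$ act on the observation of $P'$, and let $\beta=\operatorname{tr}Y(\sigma_0+\sigma_1)$. Then*
$$\operatorname{tr}Y\Lambda(|\Delta|)\le(5qN)^{1/2}\beta^{1/4}.$$

Proof. Let $Y_\alpha$ be the compression of $Y$ to the unflagged block with label $\alpha$. By Lemma 2 and $(*)$,
$$\mathbb E_\alpha\,s^2\operatorname{tr}Y_\alpha\big(I_2\otimes(I+L_\alpha^2)\big)\le N^2\beta .$$
Write $WSW^*=S_\alpha+C_\alpha$, where $S_\alpha=\sum_xWX_xW'^*W'X_x^*W^*$. Then
$$\operatorname{diag}(S_\alpha,0,0)\le A_\alpha^2=s^2(L_\alpha+qJ)^2\le2q^2s^2(I+L_\alpha^2).$$
So $S_\alpha$ contributes at most $2q^2N^2\beta$ to $\operatorname{tr}Y\Lambda(S)$.

Lemma 1, applied first to $W'$ and then to $W$, gives $\mathbb E\,d\|C_\alpha\|_2^2\le6$. Since $\|Y_\alpha\|_2^2/d\le s^2\operatorname{tr}Y_\alpha$, the Schwarz inequality bounds the contribution of $C_\alpha$ by $N\sqrt{6\beta}$. Consequently $\operatorname{tr}Y\Lambda(S)\le5qN\sqrt\beta$ when $qN\sqrt\beta\le1$; otherwise this bound is trivial.

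Now let $Y'=\Lambda^*(Y)$, so that $0\le Y'\le I$. Then
$$\operatorname{tr}Y'|\Delta|=\sum_x(-1)^x\operatorname{tr}Y'X_xX_x^*\Theta\le\sum_x\|Y'X_x\|_2\|X_x\|_2\le(\operatorname{tr}Y'S)^{1/2},$$
q.e.d.

**Theorem.** *Let $P$ be a decision problem as in (3) and let $0<\varepsilon<1$. The problem $P'$, constructed in time polynomial in the size of $P$ and $1/\varepsilon$, has $H(P')=f(P')=0$. The number $1/\delta$ is polynomial in $n$ and $1/\varepsilon$, and $r=O(n+\log(1/\varepsilon))$. Moreover:*

(I) *If a test $D$ errs on $P'$ with probability at most $\delta$, then $r$ uses of $D$ and of $D^*$, with one copy of its private state, give a test which errs on $P$ with probability at most $f(P)+\varepsilon$.*

(II) *If a channel on the observation of $P'$ takes $\Psi_+$ to a state $\varrho$ with $\langle\Psi_-|\varrho|\Psi_-\rangle\ge1-\delta$, then $r$ uses of it give a channel on the observation of $P$ having a Kraus operator $\Gamma$ with*
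$$\|(\Gamma-\Theta)|\Delta|^{1/2}\|_2\le\varepsilon/2 .$$

*In both cases the remaining gates depend only on $n$ and $\varepsilon$, and are found in time polynomial in $n$ and $1/\varepsilon$.*

Proof. The first assertions follow from Lemma 2 and (6).

(I) Let
$$U=\big((R_D\otimes\zeta)(2VV^*-I)\big)^r .$$
Fix a sign and put $\psi=|\Delta_\pm^{1/2}\rangle\!\rangle$, with $V$ acting on the row register. We shall prove that
$$\|U(V\psi\otimes a)\mp V\psi\otimes a\|\le90/p.\tag{$**$}$$

Put $Y=\frac14\langle a|(R_D-R)^2|a\rangle$. Then $0\le Y\le I$. As $R=(-1)^b$ on the support of $\sigma_b$, the number $\operatorname{tr}Y\sigma_b$ is the probability that $D$ errs under hypothesis $b$. Thus $\beta\le2\delta$. The operator $RYR$ has the same $\beta$, since $R$ commutes with $\sigma_0+\sigma_1$.

The vectors $V\psi$ and $R'V\psi$ have the observed parts $\Lambda(\Delta_\pm)$ and $R\Lambda(\Delta_\pm)R$. If $\chi$ is either of these vectors, Lemma 4 gives
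$$\|(R_D-R)(\chi\otimes a)\|\le2(5qN)^{1/4}(2\delta)^{1/8}\le4/K .$$

Let $\theta=\pi/2\mp\pi/(2r)$ and $u_l=\sin((l+1)\theta)/\sin\theta$. Then $|u_l|\le2$ and $u_l=\pm2c\,u_{l-1}-u_{l-2}$. Put
$$\phi_l=u_{l-1}R'V\psi-u_{l-2}V\psi .$$
We have $\phi_0=V\psi$, and $\phi_r=\pm V\psi$ because $r\equiv1\pmod4$. Further,
$$(2VV^*-I)\phi_l=\big(u_lV\psi-u_{l-1}R'V\psi\big)+2u_{l-1}V(B\mp c)\psi .$$
The last term has norm at most $64/K$, by Lemma 3. The operator $R'$ takes the bracket to $\phi_{l+1}$, and using $R_D\otimes\zeta$ in its place costs at most $16/K$. So one factor of $U$ takes $\phi_l\otimes a$ to within $80/K$ of $\phi_{l+1}\otimes a$. The factors preserve norms, so the total error is at most $80r/K\le90/p$. This proves $(**)$.

The new test applies $V$, then applies $U$ controlled by a qubit in the state $|+\rangle$, and measures this qubit in the Hadamard basis. It answers $0$ on the outcome $+$. To control $R_D$ it is enough to control $Z$. By $(**)$, each of $\operatorname{tr}E_1\Delta_+$ and $\operatorname{tr}E_0\Delta_-$ is at most $(45/p)^2$. The assertion now follows from (4).

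(II) Let $T$ be a Stinespring isometry of the given channel. Its environment has a unit vector $e$ such that $\|T\Psi_+-\Psi_-\otimes e\|^2\le2\delta$. Hence
$$Y=\tfrac14(T-R\otimes e)^*(T-R\otimes e)$$
satisfies $0\le Y\le I$ and $\beta\le\delta$.

Define $U$ with $T$ in place of $R_D$, taking a new environment at each use. The proof of $(**)$, with the comparison vectors $\phi_l\otimes e^{\otimes l}$, gives
$$\|UV\psi\mp V\psi\otimes e^{\otimes r}\|\le90/p .$$
The new channel applies $UV$, runs the circuit of $V$ backwards, and discards all added registers. One of its Kraus operators is $\Gamma=(V^*\otimes\langle e|^{\otimes r})UV$, and
$$\|(\Gamma-\Theta)|\Delta|^{1/2}\|_2^2=\sum_\pm\|(\Gamma\mp1)\Delta_\pm^{1/2}\|_2^2\le2(90/p)^2\le\varepsilon^2/4,$$
q.e.d.

We return to the setting of [1], where the observation is classical and the number of hypotheses is arbitrary.

**Corollary 1.** *Let a circuit sample a pair of binary strings $(x,y)$, and let $f$ be the minimum probability of error in deciding $x$ from $y$. One can construct an error-free quantum problem with the following property. Any test for it whose error is below an inverse polynomial threshold, used as in (I) with polynomially many copies of its private state, decides $x$ from $y$ with error at most $f+\varepsilon$. All costs are polynomial in the circuit size and $1/\varepsilon$.*

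Proof. We use the usual sampling of the posterior bit by bit. Let the length $\ell$ of $x$ be a power of two, and let $\eta$ be the largest power of two not exceeding $\varepsilon/(20\ell)$. Choose a position $i$ uniformly, and choose $\theta$ uniformly among the midpoints of $1/\eta$ equal parts of $[0,1]$.

Consider the problem with hypothesis $x_i$ and observation $(i,\theta,y,x_{<i})$. The observation is delivered with probability $\theta$ if $x_i=0$ and with probability $1-\theta$ if $x_i=1$. Otherwise $x_i$ itself is announced. Apply the Theorem to this problem with accuracy $\eta^2$.

Let $h=\Pr(x_i=1\mid y,x_{<i})$. The optimal answer is $1$ when $\theta<h$ and $0$ otherwise, and the opposite answer costs $|\theta-h|$. For uniform $\theta$ our test therefore departs from this rule with probability at most
$$\eta+\Pr(|\theta-h|\le\eta)\le4\eta .$$
Its answer thus has the conditional law of $x_i$, up to mean variation distance $5\eta$. Using it for $i=1,\dots,\ell$, we sample the posterior of $x$ up to mean variation distance $5\ell\eta$.

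Draw $\nu\ge16/\varepsilon^2$ such samples and answer with the most frequent one. The largest difference between a relative frequency and the true posterior probability has mean at most $5\ell\eta+\nu^{-1/2}\le\varepsilon/2$. The excess of error is at most twice this, q.e.d.

**Corollary 2.** *Let circuits prepare unit vectors $|C_0\rangle\!\rangle,|C_1\rangle\!\rangle$, and let $F=\|C_0C_1^*\|_1$. This is the root fidelity of their second registers, and by Uhlmann's theorem it is the best overlap attainable by acting on the first. One can construct a pair $\Psi_\pm$ of fidelity exactly one and a number $\delta>0$ with the following property. From any channel on the first register which transforms $\Psi_+$ into $\Psi_-$ with squared overlap at least $1-\delta$, used forwards only, one obtains a channel on the first register which transforms $|C_0\rangle\!\rangle$ into $|C_1\rangle\!\rangle$ with overlap at least $F-\varepsilon$. All costs, and $1/\delta$, are polynomial in the circuit sizes and $1/\varepsilon$.*

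Here the overlap of a state $\varrho$ with a vector $v$ is $\langle v|\varrho|v\rangle^{1/2}$.

Proof. As in [18], we pass from transforming two vectors to distinguishing their sum from their difference. Let
$$X_x=\frac12\begin{pmatrix}C_0\\(-1)^xC_1\end{pmatrix},\qquad\text{so that}\qquad\Delta=\frac12\begin{pmatrix}0&C_0C_1^*\\C_1C_0^*&0\end{pmatrix}.$$
Set the added qubit to $|0\rangle$, apply the channel of (II), and discard that qubit. Let $\Pi$ be the projection on the first block. The overlap obtained is at least $|2\operatorname{tr}\Gamma\Pi\Delta|$. Since $\Pi$ commutes with $|\Delta|$,
$$2\operatorname{tr}\Theta\Pi\Delta=2\operatorname{tr}\Pi|\Delta|=F,\qquad|2\operatorname{tr}(\Gamma-\Theta)\Pi\Delta|\le2\|(\Gamma-\Theta)|\Delta|^{1/2}\|_2\le\varepsilon,$$
q.e.d.

No lower bound on $F$ is needed. We do not assert that the channel agrees with the canonical Uhlmann partial isometry in directions which contribute negligibly to the overlap.

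In the last corollary, *efficient* tests and channels are families of circuits of polynomial size with quantum advice. A *uniform* family is one whose $n$-th circuit is computed in time polynomial in $n$.

**Corollary 3.** *Suppose there are a uniform family $P_n$ and a polynomial $h$ such that every efficient test errs on $P_n$ with probability at least $f(P_n)+1/h(n)$ for all large $n$. This holds, in particular, if EFI pairs secure against quantum advice exist. Then there exist:*

(a) *a uniform family of pairs of vectors whose second registers are in exactly the same state, such that every efficient channel on the first register transforms the first vector into the second with negligible overlap;*

(b) *a uniform family of problems with $H=f=0$ on which every efficient test errs with probability negligibly different from $1/2$.*

*In the canonical form of [11], (a) is a perfectly hiding, computationally binding commitment, and (b) is a perfectly binding, computationally hiding one.*

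Proof. Apply the Theorem with $\varepsilon=1/(2h(n))$. By (I), every efficient test errs on $P_n'$ with probability greater than $\delta$ for all large $n$. It remains to amplify this. We follow the repetition argument of [12] and the test of [13].

We use uniform singular value amplification [19] in the following form. Let $M\ne0$ be a block of a circuit, obtained by fixing some qubits to zero at input and output. Then some circuit, of size polynomial in the original size, $1/\|M\|$ and $1/\eta$, has a block within $\eta$ of $M/\|M\|$ in operator norm.

(a) Take $\Psi_\pm^{\otimes\ell}$ with $\ell=\lceil2n/\delta\rceil$, the observed parts forming the first register. Suppose that an efficient circuit $U$, acting on this register and a private one, attains overlap at least $n^{-C}$ for a constant $C$ and infinitely many $n$. Let
$$M_i=\langle\Psi_-|^{\otimes i}\,U\,|\Psi_+\rangle^{\otimes i}.$$
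This operator acts on the last $\ell-i$ observed parts and the private register. We have
$$1=\|M_0\|\ge\dots\ge\|M_\ell\|\ge n^{-C}.$$
Since $(1-\delta/2)^\ell\le e^{-n}$, for large $n$ some $i$ satisfies $\|M_i\|\ge(1-\delta/2)\|M_{i-1}\|$.

Amplify $M_{i-1}$ with $\eta=\delta/2$, obtaining an efficient circuit $U'$ which does not touch the hidden part of the $i$-th copy. Let $a,a'$ be leading right and left singular vectors of $M_i$, extended by zeros on the fixed qubits. As $M_i=\langle\Psi_-|M_{i-1}|\Psi_+\rangle$,
$$\operatorname{Re}\langle\Psi_-\otimes a'|\,U'\,|\Psi_+\otimes a\rangle\ge1-\delta .$$
Consider the test with private state $(|0\rangle a+|1\rangle a')/\sqrt2$ which applies $U'$ when the first qubit is $0$ and measures that qubit in the Hadamard basis. Before the measurement its state is within $\sqrt\delta$ of
$$(|0\rangle\Psi_-+|1\rangle\Psi_+)\otimes a'/\sqrt2 .$$
In this last state the outcome always equals the hypothesis. So the test errs on $P_n'$ with probability at most $\delta$, a contradiction.

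(b) Take $\ell$ independent copies of $P_n'$, and let the hypothesis be the sum of their hypotheses modulo $2$. This problem is error-free. A test $D$ with probability of error $(1-\mu)/2$ satisfies
$$\langle\Psi_-^{\otimes\ell}\otimes a|\,R_D\,|\Psi_+^{\otimes\ell}\otimes a\rangle=\mu .$$
Hence $|\mu|$ is negligible by (a), q.e.d.

**Remark.** The Theorem has no classical black-box counterpart, by a known argument [20]; see [21] for commitments. Let two classical samplers make at most $t$ queries to an oracle, and let their supports be disjoint for every oracle. For a given observation, call the queries and answers of a run of sampler $b$ producing it a $b$-certificate. Every $0$-certificate contradicts every $1$-certificate.

Repeatedly choose a $0$-certificate consistent with the answers known so far and query all its positions; if there is none, answer $1$. Each round exposes a new position of every $1$-certificate that is still consistent. After $t$ rounds we know whether some $1$-certificate holds. Thus $t^2$ queries decide the problem without error.

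A classical counterpart would therefore decide every problem almost optimally with polynomially many queries. This fails for distinguishing a random value of a random function $\{0,1\}^n\to\{0,1\}^{2n}$ from a uniform string. In the quantum construction, by contrast, the identity $(*)$ holds for every oracle.

**References**

[1] L. Baladová: Minimum of average conditional entropy for given minimum probability of error. Kybernetika 2 (1966), No. 5.

[2] V. A. Kovalevskij: The problem of character recognition from the point of view of mathematical statistics. In: Character Readers and Pattern Recognition. Spartan, New York 1968.

[3] B. Giles, P. Selinger: Exact synthesis of multiqubit Clifford+T circuits. Phys. Rev. A 87 (2013), 032332.

[4] C. W. Helstrom: Quantum Detection and Estimation Theory. Academic Press, New York 1976.

[5] A. Sahai, S. Vadhan: A complete problem for statistical zero knowledge. J. ACM 50 (2003), 196–249.

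[6] J. Watrous: Limits on the power of quantum statistical zero-knowledge. FOCS 2002.

[7] Z. Hu, Y. Liu: On quantum interactive proofs with a laconic prover. arXiv:2609.39495.

[8] Quantum polarization in the full natural regime. arXiv:2612.46995.

[9] J. Bostanci, Y. Efron, T. Metger, A. Poremba, L. Qian, H. Yuen: Unitary complexity and the Uhlmann transformation problem. arXiv:2306.13073.

[10] Z. Brakerski, R. Canetti, L. Qian: On the computational hardness needed for quantum cryptography. ITCS 2023.

[11] J. Yan: General properties of quantum bit commitments. ASIACRYPT 2022.

[12] J. Bostanci, L. Qian, N. Spooner, H. Yuen: An efficient quantum parallel repetition theorem and applications. STOC 2024.

[13] M. Hhan, T. Morimae, T. Yamakawa: From the hardness of detecting superpositions to cryptography: quantum public key encryption and commitments. EUROCRYPT 2023.

[14] P. Dumais, D. Mayers, L. Salvail: Perfectly concealing quantum bit commitment from any quantum one-way permutation. EUROCRYPT 2000.

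[15] J. von Neumann: Über adjungierte Funktionaloperatoren. Ann. of Math. 33 (1932), 294–310.

[16] M. Charikar, K. Chen, M. Farach-Colton: Finding frequent items in data streams. ICALP 2002.

[17] D. W. Berry, A. M. Childs, R. Cleve, R. Kothari, R. D. Somma: Exponential improvement in precision for simulating sparse Hamiltonians. STOC 2014.

[18] S. Aaronson, Y. Atia, L. Susskind: On the hardness of detecting macroscopic superpositions. arXiv:2009.07450.

[19] A. Gilyén, Y. Su, G. H. Low, N. Wiebe: Quantum singular value transformation and beyond. STOC 2019; arXiv:1806.01838.

[20] M. Blum, R. Impagliazzo: Generic oracles and oracle classes. FOCS 1987.

[21] M. Mahmoody, R. Pass: The curious case of non-interactive commitments. CRYPTO 2012.
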